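# Predisaster Investments That Backfire: A Tight Factorial Bound for Monotone Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Schichl and Sellmann for pre-disaster planning searches only plans that exhaust the budget. For correlated link failures, this is justified by a monotonicity condition: investing never raises any conditional failure probability. We show that the condition does not make the objective monotone, and we determine the guarantee that it does give. With at most $r$ routes per origin/destination pair, the best budget-exhausting plan is within a factor $r!$ of the optimum. For every $r\ge2$ and $\varepsilon>0$, an instance of size polynomial in $r$ and $1/\varepsilon$ attains the factor $(1-\varepsilon)\,r!$. When the number of routes is unrestricted, every function from plans to $(0,1)$ occurs as a disconnection probability. Moreover, planning on $n$ links is then NP-hard to approximate within $2^{n^{1/3}}$, even if the budget covers all investments.

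## Preparing for Correlated Failures

The planning problem of (Peeta et al. 2010) asks which links of a road network to strengthen before an earthquake so that expected travel distances afterwards are short. The associated Istanbul benchmark was solved exactly in (Prestwich, Laumanns, and Kawas 2013), and about three orders of magnitude faster in (Schichl and Sellmann 2015). The latter approach uses the principle that a further investment never hurts, and it does so twice. Its ExtremeLinearResource constraint discards every plan that leaves room for another investment. Its dual bound evaluates the plan that makes all undecided investments.

For independent failures the principle is correct. Schichl and Sellmann extend it to correlated failures described by a Bayesian network. Generalizing (van der Gaag, Bodlaender, and Feelders 2004), they require that investing never makes the joint failure of a set of links more likely, whatever is known about other links. They state without proof that the objective then remains monotone.

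We refute this statement with an example on eight links and then ask how much of it can be saved. The answer is a factor $r!$ for $r$ routes, regardless of the number of links. Theorem 1 proves this guarantee, and Theorem 3 shows that it cannot be improved for any $r$. Theorems 4 and 5 show what happens without a bound on $r$. In all our examples, every failure scenario has positive probability.

## Problem Definition and Guarantee

**Definition 1.** *An instance consists of an undirected graph with $n$ links of given lengths, origin/destination pairs (OD-pairs) with finite disconnection penalties, $k$ investments with costs, and a budget. For every plan $X\in\{0,1\}^k$, a Bayesian network defines a distribution $\Pr_X$ on the $2^n$ scenarios of failed and surviving links. A plan is **extreme** if it obeys the budget and no further investment fits.*

*An **observation** $Q$ is an event of the form "all links in $I$ fail and all links in $J$ survive", with $I\cap J=\emptyset$. The Bayesian network is **monotone** if, for all plans $X\le\overline X$, all such $Q$, and all link sets $K$ disjoint from $I\cup J$,*

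$$\Pr\nolimits_X(\text{all of }K\text{ fail}\mid Q)\ \ge\ \Pr\nolimits_{\overline X}(\text{all of }K\text{ fail}\mid Q)\tag{1}$$

*whenever both sides are defined. It is **positive** if every scenario has positive probability under every plan.*

Condition (1) is that of (Schichl and Sellmann 2015). For positive networks, the chain rule shows that it suffices to check $|K|=1$.

We also use their objective. The *routes* of an OD-pair with penalty $M$ are its simple paths $P_1,\dots,P_r$ of length below $M$, sorted by length $l$. A route is *blocked* if one of its links fails. Let $p_i(X)$ be the probability that $P_1,\dots,P_{i-1}$ are all blocked, and put $l(P_0)=0$ and $l(P_{r+1})=M$. The expected cost of the pair is

$$\sum_{i=1}^{r+1}\bigl(l(P_i)-l(P_{i-1})\bigr)\,p_i(X).\tag{2}$$

The objective $f(X)$, to be minimized within the budget, is the sum of (2) over all OD-pairs.

Let us compare (1) with known criteria for stochastic domination. The criterion of (Holley 1974) compares conditional probabilities under two different, ordered configurations, whereas (1) uses the same observation on both sides. Likelihood ratio criteria (Karlin and Rinott 1980; Whitt 1982) rely on total positivity or positive dependence. The induction of (Feder and Mihail 1992) works with comparisons like (1), but needs every increasing event to be positively correlated with some coordinate. That property can fail; see (Pemantle 2000; Kahn and Neiman 2010) for its role in negative dependence. Related implications between negative dependence properties were recently refuted by Su and Hu (2026), using three-valued variables. We know of no earlier sharp bound on what (1) alone guarantees.

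**Theorem 1.** *Let the Bayesian network be monotone, let $X\le\overline X$, and let $D$ be the event that $r$ given routes, possibly overlapping, are all blocked. Then*

$$\Pr\nolimits_{\overline X}(D)\le r!\,\Pr\nolimits_X(D).$$

*If every OD-pair has at most $r$ routes, then $f(\overline X)\le r!\,f(X)$, and the best extreme plan is within a factor $r!$ of the optimum.*

*Proof.* For an observation $Q$ and a link $e$, write $Q_e=Q\cap\{e\text{ fails}\}$. Call a pair of distributions $(\alpha,\beta)$ *ordered* if, for all $Q$ and $e$,

$$\alpha(Q_e)\beta(Q)-\beta(Q_e)\alpha(Q)\ge0.\tag{3}$$

By (1), the pair $(\Pr_X,\Pr_{\overline X})$ is ordered. We prove $\beta(D)\le r!\,\alpha(D)$ for all ordered pairs by induction on $r$. For $r=0$, the event $D$ is certain.

Let $r\ge1$. Replacing $\alpha,\beta$ by $(1-t)\alpha+t\beta$ and $t\alpha+(1-t)\beta$ multiplies the left side of (3) by $1-2t$. Letting $t\downarrow0$, we may therefore assume that $\alpha$ and $\beta$ have the same null events. For non-null $Q$, put $\rho(Q)=\beta(Q)/\alpha(Q)$. By (3), as long as an observation stays non-null, adding a failure to it cannot raise $\rho$, and adding a survival cannot lower $\rho$.

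Let $S_i$ be the observation that all links of $P_i$ survive, and suppose that it is non-null. Let $Q$ be a non-null observation that fixes exactly the links of $P_i$ and includes a failure. We can turn $Q$ into $S_i$ by first dropping its failures and then adding survivals. Every intermediate event contains $Q$ or $S_i$. Hence $\rho(Q)\le\rho(S_i)$.

The pair $(\alpha(\cdot\mid Q),\beta(\cdot\mid Q))$ is ordered, because two observations intersect in an observation or not at all. On $Q$, the event $D$ says that the other $r-1$ routes are blocked. By induction,

$$\beta(D\cap Q)\le(r-1)!\,\rho(Q)\,\alpha(D\cap Q)\le(r-1)!\,\rho(S_i)\,\alpha(D\cap Q).$$

Summing over $Q$ and using $S_i\subseteq D^c$ gives

$$\beta(D)\,\alpha(S_i)\le(r-1)!\,\alpha(D)\,\beta(D^c).$$

This also holds when $S_i$ is null. Since $D^c=\bigcup_iS_i$, summing over $i$ yields

$$\beta(D)\,\alpha(D^c)\le r!\,\alpha(D)\,\beta(D^c).$$

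Adding $\beta(D)\alpha(D)\le r!\,\alpha(D)\beta(D)$ completes the induction.

The coefficients in (2) are nonnegative, so $f(\overline X)\le r!\,f(X)$. Finally, every optimal plan can be extended to an extreme one. □

The theorem also supplies a valid dual bound: set all undecided variables to 1 and divide the $i$-th term of (2) by $(i-1)!$.

## Formulation with Hidden Route States

Condition (1) comprises exponentially many inequalities. We now introduce a class of Bayesian networks for which they can be checked by hand.

**Definition 2.** *A **three-state network** has one investment $X\in\{0,1\}$ and one OD-pair, joined by $r$ internally disjoint routes of $m$ unit-length links each. Route $i$ has a hidden state $Z_i\in\{0,1,2\}$. Given $Z$, the routes behave independently as follows.*

- *If $Z_i=0$ (destroyed), all links of the route fail.*
- *If $Z_i=1$ (damaged), the failures follow a fixed distribution $\pi$. It gives positive probability to all $2^m$ patterns, and each link fails with probability at most $q$.*
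- *If $Z_i=2$ (intact), all links of the route survive.*

*The distribution of $Z$ is proportional to weights $u(z)\ge0$ if $X=0$, and to weights $w(z)\ge0$ if $X=1$. Both weights are positive at $z=(1,\dots,1)$.*

Such a network is positive. Given an observation $Q$, let $\lambda_i(s)$ be the probability of its part on route $i$ when $Z_i=s$. Routes come in four types.

| Type | Observed on the route | $(\lambda_i(0),\lambda_i(1),\lambda_i(2))$ |
|---|---|---|
| unseen | nothing | $(1,1,1)$ |
| good | only survivals | $(0,t,1)$ with $0<t\le1$ |
| bad | only failures | $(1,t,0)$ with $0<t\le q$ |
| mixed | both | $(0,t,0)$ with $t>0$ |

For a route $j$ and a state $s$, define

$$U_s=\sum_{z:\,z_j=s}u(z)\prod_{i\ne j}\lambda_i(z_i),\qquad W_s=\sum_{z:\,z_j=s}w(z)\prod_{i\ne j}\lambda_i(z_i).$$

The following lemma is an instance of the standard one-dimensional likelihood ratio argument.

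**Lemma 1.** *If $U_sW_{s'}\ge U_{s'}W_s$ for all $Q$, all $j$, and all $s<s'$, then the three-state network is monotone.*

*Proof.* Let $e$ be a link of route $j$ that $Q$ does not fix. Let $\varphi_1$ be its failure probability under $\pi$, given the part of $Q$ on route $j$. Put $\varphi_0=1$ and $\varphi_2=0$. Then

$$\Pr\nolimits_0(e\text{ fails}\mid Q)=\frac{\sum_sU_s\lambda_j(s)\varphi_s}{\sum_sU_s\lambda_j(s)},$$

and the same formula holds for $\Pr_1$ with $W$ in place of $U$. Over the common positive denominator, the first probability minus the second has numerator

$$\sum_{s<s'}\lambda_j(s)\lambda_j(s')(\varphi_s-\varphi_{s'})(U_sW_{s'}-U_{s'}W_s)\ge0.\qquad\square$$

From now on, $D$ denotes the event that the OD-pair is disconnected. With a penalty $M>m$, we have

$$f(X)=m+(M-m)\Pr\nolimits_X(D).\tag{4}$$

We set both the cost and the budget to 1. Thus $X=0$ is feasible, while $X=1$ is the only extreme plan.

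## The Price of Extreme Constraints

### Eight Links

**Theorem 2.** *There is a positive monotone Bayesian network on two disjoint routes of four links each with $\Pr_0(D)\le0.5$ and $\Pr_1(D)>0.503$. For every penalty $M>4$, the extreme constraint removes the only optimal plan.*

*Proof.* Under $\pi$, with probability $99/100$ exactly one uniformly chosen link fails. Otherwise the pattern is uniform among all 16. Each link fails with probability $0.2525$, so we may take $q=4/15$. With rows indexed by $z_1=0,1,2$ and columns by $z_2=0,1,2$, let

$$u=\begin{pmatrix}0&12&42\\12&60&0\\42&0&0\end{pmatrix},\qquad w=\begin{pmatrix}0&0&24\\0&60&0\\24&0&11\end{pmatrix}.$$

Both matrices are symmetric, so only the type of the route other than $j$ matters.

| Type | $(U_0,U_1,U_2)$ | $(W_0,W_1,W_2)$ | Ratios $W_s/U_s$ |
|---|---|---|---|
| unseen | $(54,\ 72,\ 42)$ | $(24,\ 60,\ 35)$ | $\frac49,\ \frac56,\ \frac56$ |
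| good | $(42+12t,\ 60t,\ 0)$ | $(24,\ 60t,\ 11)$ | $\frac4{7+2t},\ 1,\ \infty$ |
| bad | $(12t,\ 12+60t,\ 42)$ | $(0,\ 60t,\ 24)$ | $0,\ \frac{5t}{1+5t},\ \frac47$ |
| mixed | $(12t,\ 60t,\ 0)$ | $(0,\ 60t,\ 0)$ | $0,\ 1,$ undefined |

The ratios are nondecreasing in each row; in the third row this uses $t\le4/15$. In the last row, the inequalities involving state 2 read $0\ge0$. So Lemma 1 applies.

The weights $u$ sum to 168, of which 84 lie on states with no intact route. Hence $\Pr_0(D)\le1/2$. The weights $w$ sum to 119, and a damaged route is blocked with probability $1599/1600$. Hence

$$\Pr\nolimits_1(D)=\frac{60}{119}\Bigl(\frac{1599}{1600}\Bigr)^2>0.503.\qquad\square$$

In this example the uncorrected dual bound at the root is $f(1)$, which exceeds the optimum $f(0)$. Both uses of monotonicity therefore fail.

### The Factorial Is Tight

The effect in Theorem 2 is small. To reach $r!$, we let $u$ essentially count *sequences* of distinct routes. The last route of a sequence is intact, the earlier ones are destroyed, and all others are damaged. The weights $w$ essentially count *sets* of intact routes. Each listed route contributes a large factor $\Lambda$, so the total weights are about $r!\Lambda^r$ and $\Lambda^r$. Disconnection comes mostly from the all-damaged state, which has weight 1 in both cases. Small correction weights make the network monotone.

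**Theorem 3.** *For every $r\ge2$ and $0<\varepsilon<1$, there is a positive monotone instance with one investment, one OD-pair, and $r$ disjoint routes such that*

$$\Pr\nolimits_1(D)\ge(1-\varepsilon)\,r!\,\Pr\nolimits_0(D)\qquad\text{and}\qquad f(1)\ge(1-\varepsilon)\,r!\,f(0).$$

*Plan 0 is feasible and plan 1 is the only extreme plan. With numbers written in binary, the instance has size polynomial in $r$ and $1/\varepsilon$.*

*Proof.* Put

$$\Lambda=\lceil5r/\varepsilon\rceil,\qquad q=\Lambda^{-7},\qquad m=\Lambda^8.$$

Under $\pi$, links fail independently with probability $q$. Let $\eta_0=q$ and $\eta_h=h^2\Lambda^{-3}-q$ for $1\le h\le r$. Then

$$0<\eta_0<\eta_1<\dots<\eta_r\le1/\Lambda.$$

If $z$ has $h$ intact and $d$ destroyed routes, set

$$u(z)=\begin{cases}\Lambda^{-d}&h=0,\\ d!\,\Lambda^{d+1}&h=1,\\0&h\ge2,\end{cases}\qquad\qquad w(z)=\Lambda^h\eta_h^{\,d}.$$

*Monotonicity.* Fix $Q$ and $j$. All $W_s$ are positive, and so is $U_1$. By Lemma 1, it suffices to prove $U_0/W_0\ge U_1/W_1\ge U_2/W_2$.

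Changing $z_j$ from 1 to 0 leaves $u$ at no less than $1/\Lambda$ times its old value, and $w$ at no more than $1/\Lambda$ times its old value. Thus $U_0\ge U_1/\Lambda$ and $W_0\le W_1/\Lambda$, which gives the first inequality. The second is equivalent to

$$U_2/U_1\le W_2/W_1.\tag{5}$$

Changing $z_j$ from 1 to 2 multiplies $w$ by at least $\Lambda$, so $W_2/W_1\ge\Lambda$ always holds.

Consider the routes other than $j$. Mixed routes must be damaged and contribute the same factor to all sums, so we ignore them.

Suppose that some route $i\ne j$ is good. Every nonzero term of $U_2$ has $z_j=2$ and $z_i=1$. Swapping these two states preserves $u$ and replaces the likelihood $t\le1$ by 1. This maps the nonzero terms of $U_2$ injectively to terms of $U_1$ that are at least as large. Hence $U_2\le U_1$, and (5) holds.

We are left with $a$ unseen and $b$ bad routes, where $a+b\le r-1$. Bad routes cannot be intact. Fix their states, with $d\le b$ of them destroyed. Let $A$ and $B$ be the corresponding contributions to $U_2$ and $U_1$, divided by the common likelihood of the bad routes. Choosing $v$ unseen routes to be destroyed gives

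$$A=\sum_{v=0}^aT_v,\qquad T_v=\binom av(d+v)!\,\Lambda^{d+v+1}.$$

The sum $B$ includes the state in which all unseen routes are damaged. For each $v\ge1$, it also includes the $v\binom av$ states with one intact and $v-1$ destroyed unseen routes. Therefore

$$B\ge\Lambda^{-d}+\sum_{v=1}^a\frac{v}{(d+v)\Lambda}\,T_v.\tag{6}$$

If $b=0$, then $d=0$ and $T_0=\Lambda$, so (6) gives $A\le\Lambda B$. Again (5) holds.

Now let $b\ge1$. For $0\le h<r$, define

$$g_h=\frac{\eta_{h+1}+q}{\eta_h+q}=\begin{cases}\Lambda^4/2&h=0,\\(1+1/h)^2&h\ge1.\end{cases}$$

This sequence is decreasing. We establish (5) by showing

$$U_2/U_1\le\Lambda g_a^{\,b}\le W_2/W_1.\tag{7}$$

For the left inequality, it suffices to bound each quotient $A/B$. If $a=0$, then $d!\le\Lambda^d$ gives

$$A/B\le d!\,\Lambda^{2d+1}\le\Lambda\cdot\Lambda^{3b}\le\Lambda g_0^{\,b}.$$

If $a\ge1$, then for $1\le v\le a$,

$$\frac{T_{v-1}}{T_v}=\frac{v}{(a-v+1)(d+v)\Lambda}\le\frac1\Lambda.$$

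Since $\Lambda-1\ge a$, we obtain $A\le\frac{\Lambda}{\Lambda-1}T_a\le(1+1/a)T_a$. Keeping only the term $v=a$ in (6),

$$\frac AB\le\Lambda\Bigl(1+\frac1a\Bigr)\Bigl(1+\frac da\Bigr)\le\Lambda\Bigl(1+\frac1a\Bigr)^{b+1}\le\Lambda g_a^{\,b}.$$

For the right inequality of (7), fix instead the states of the unseen routes, with $h\le a$ intact and $d'$ destroyed. Summing over the states of the bad routes, the contribution to $W_1$ is

$$\Lambda^h\eta_h^{\,d'}\prod_{i\text{ bad}}(\eta_h+t_i),\qquad\text{where }t_i=\lambda_i(1)\le q.$$

The contribution to $W_2$ is the same expression with $h+1$ in place of $h$. The quotient $(\eta_{h+1}+t)/(\eta_h+t)$ decreases in $t$. So the ratio of the two contributions is at least $\Lambda g_h^{\,b}\ge\Lambda g_a^{\,b}$. This proves (7), and the network is monotone.

*The gap.* The $r$ states with one intact and $r-1$ destroyed routes have total $u$-weight $r!\Lambda^r$. The states with no intact route have total $u$-weight $(1+1/\Lambda)^r$. Hence

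$$\Pr\nolimits_0(D)\le\theta:=\frac{(1+1/\Lambda)^r}{r!\,\Lambda^r}.$$

The total $w$-weight is at most $(\Lambda+2)^r$, and the all-damaged state has weight 1. A damaged route is blocked with probability $1-(1-q)^m\ge1-e^{-\Lambda}\ge1-1/\Lambda$. Therefore

$$\frac{\Pr_1(D)}{\theta}\ge r!\left(\frac{1-1/\Lambda}{(1+1/\Lambda)(1+2/\Lambda)}\right)^r\ge r!\Bigl(1-\frac{4r}\Lambda\Bigr).$$

Choose the penalty $M=m+m\,r!\,\Lambda^{r+1}$. Then $m\le(M-m)\theta/\Lambda$, and (4) gives

$$\frac{f(1)}{f(0)}\ge\frac{\Pr_1(D)}{(1+1/\Lambda)\,\theta}\ge r!\Bigl(1-\frac{4r+1}\Lambda\Bigr)\ge(1-\varepsilon)\,r!.$$

*The size.* The weights depend only on $(h,d)$. The Bayesian network can therefore generate $Z_1,\dots,Z_r$ in turn, with auxiliary nodes that count the intact and destroyed routes so far. Given $X$ and these counts, each transition probability is a quotient of sums of $O(r^2)$ rationals of polynomial length. Each link has its route state as its only parent. □

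The loss does not require the investment to act directly on many nodes. Add a dead-end link, let the investment change only its survival probability, and let the state of this link take the role of $X$ in the network above. The result is still monotone:

- If the new link is observed, the investment has no effect on the conditional distribution.
- If it is not observed, investing raises its conditional survival probability, by Bayes' rule. For any other link, the conditional failure probability is an average of the two old values, and investing moves weight to the smaller one.

As the two survival probabilities approach 0 and 1, the gap approaches that of Theorem 3.

## Complexity with an Unlimited Budget

We now allow many routes. The example of Theorem 2 acts as a noisy negation of its investment variable, and we amplify it in the manner of (Moore and Shannon 1956). We make no attempt to keep the constants small.

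A *gadget* is a two-terminal series-parallel graph with unit lengths and a positive monotone Bayesian network, in which all simple paths between the terminals have the same length. When we compose gadgets, they are independent given $X$. The conditional failure probability of a link then depends only on the observations in its own part. Hence series compositions of gadgets are gadgets, and so are parallel compositions of gadgets of equal path length.

**Lemma 2.** *For every integer $N\ge1$ and every literal $X_i$ or $\neg X_i$, one can construct in time polynomial in $N$ a gadget with $O(N^2)$ links and the following property. Its terminals are connected with probability at least $1-2^{-N}$ if the literal is true, and at most $2^{-N}$ otherwise. For fixed $N$, all these gadgets have the same path length $\ell\ge4$.*

*Proof.* Control the network of Theorem 2 by $X_i$. It is connected with probability at least $1/2$ if $X_i=0$, and below $0.497$ if $X_i=1$. Put $\sigma$ copies in series, and $3\cdot2^\sigma$ such chains in parallel. If $X_i=0$, the result is disconnected with probability at most $e^{-3}<1/8$. If $X_i=1$, it is connected with probability at most $3(0.994)^\sigma$, which is below $1/8$ for a suitable constant $\sigma$.

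Given a gadget with error at most $\delta$, take four copies and put two parallel pairs in series. The new error is at most $4\delta^2$. After $j$ rounds, starting from $\delta=1/8$, the error is at most $2^{-2^j}$ and the size has grown by a factor $4^j$. Taking $j=\lceil\log_2N\rceil$ gives the gadget for $\neg X_i$. Let $\ell$ be its path length.

For the literal $X_i$, take a path of $\ell$ independent links. Each survives with probability $2^{-N}$ if $X_i=0$ and $1-2^{-N}/\ell$ if $X_i=1$. □

**Theorem 4.** *For every $k\ge1$ and every function $\Phi:\{0,1\}^k\to(0,1)$, there is a gadget, with real probabilities, such that $\Pr_X(D)=\Phi(X)$ for all plans $X$. If its path length is $L$ and the penalty is $M>L$, then $f=L+(M-L)\Phi$.*

*Proof.* For each $Y\in\{0,1\}^k$, put in series the gadgets for the $k$ literals that are true at $Y$. Append one link that survives independently with probability $y_Y$ under every plan. Put these $2^k$ branches in parallel.

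Let $H_X(y)$ be the probability that the terminals are connected under plan $X$. It is continuous in $y\in[0,1]^{2^k}$. If no literal gadget errs, the terminals are connected exactly when the appended link of branch $X$ survives. Thus

$$|H_X(y)-y_X|\le k2^{k-N}.$$

Choose $N$ so that this bound is smaller than all values of $\Phi$ and $1-\Phi$. The continuous map

$$y\mapsto\bigl(1-\Phi(X)+y_X-H_X(y)\bigr)_X$$

sends the cube into its interior. By Brouwer's theorem it has a fixed point, at which $H_X(y)=1-\Phi(X)$ for all $X$. The fixed point is interior, so the network is positive. □

In particular, every ranking of the plans is compatible with (1). This has a computational consequence. The hardness result of (Schichl and Sellmann 2015) depends on a binding budget, since a monotone objective is minimized by investing in everything. Under (1), the problem is hard without one.

**Theorem 5.** *For positive monotone Bayesian networks, it is NP-hard to find a plan within a factor $2^{n^{1/3}}$ of the optimum. This holds even for series-parallel graphs with one OD-pair, a budget that covers all investments, and an objective that can be evaluated in polynomial time.*

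*Proof.* Take a 3-CNF formula with $c$ clauses in the variables $X_1,\dots,X_k$, and set $N=c^2$. Put the literal gadgets of each clause in parallel and the clauses in series. The graph has $n=O(c^5)$ links and path length $L=c\ell$. Use unit costs, budget $k$, and penalty $M=L(1+2^N)$. Then

$$f(X)=L\bigl(1+2^N\Pr\nolimits_X(D)\bigr).$$

Given $X$, the graph is composed of independent parts of constant size. So the series and parallel rules evaluate $f$ in polynomial time.

With probability at least $1-3c2^{-N}$, no literal gadget errs. Hence $f(X)\le L(1+3c)$ if $X$ satisfies the formula, and $f(X)\ge L(2^N-3c)$ otherwise. For large $c$, the ratio of these bounds exceeds $2^{n^{1/3}}=2^{O(c^{5/3})}$. A plan within this factor of the optimum therefore satisfies the formula whenever it is satisfiable. □

## Conclusion

For monotone Bayesian networks with at most $r$ routes per OD-pair, restricting the search to extreme plans has worst-case approximation ratio exactly $r!$. Without a bound on $r$, condition (1) permits any ranking of the plans and leaves the problem hard even when all investments are affordable.

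These results do not affect the independent model. Nor do they show that the correlated benchmark solutions in (Schichl and Sellmann 2015) are wrong, since the Bayesian networks used there may have further structure.

A classical remedy is to require, in addition to (1), that each $\Pr_X$ be positive and associated, meaning that increasing functions of the surviving links have nonnegative covariance. Log-supermodular distributions are associated (Fortuin, Kasteleyn, and Ginibre 1971). Applying (1) with all but one link observed shows that $\rho=\Pr_{\overline X}/\Pr_X$ is an increasing function of the scenario. Association then gives $\Pr_{\overline X}(D)=\mathrm E_X[\rho\mathbf 1_D]\le\Pr_X(D)$, and the method is exact again.

The instances of Theorem 3 use long routes, rare disconnections, and a large penalty. We leave open the exact loss for short routes, and the least number of links in a counterexample.
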